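# Sub-sampled Newton Methods When the Hessian Jumps: Tight Rates for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled Newton methods are often used to train support vector machines (SVMs) with the squared hinge loss. Their local theory needs a continuous Hessian, but the Hessian of this loss jumps. We determine what the jumps cost when the Hessian is approximated to a fixed spectral accuracy, and we find that the answer depends on the line search. Let $\kappa$ be the average per-sample condition number. With backtracking, halving the optimality gap takes $\tilde\Theta(\kappa^2)$ iterations in the worst case, and $\Theta(\kappa)$ iterations near the solution. With a Wolfe or exact line search, these numbers drop to $\tilde\Theta(\kappa^{3/2})$ and $\Theta(\kappa^{1/2})$. The exact Newton method solves all of our hard instances in one step. We also find the sharp dependence of the local rates on the accuracy, and we show that Sketch Newton with unit steps needs a Gaussian sketch with $\Theta(\kappa)$ rows to converge locally.

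## 1 Introduction

We study the squared hinge objective

$$
\min_{x\in\mathbb R^p}F(x)=\frac12\|x\|^2+\frac12\sum_{i=1}^n(a_i^Tx-b_i)_+^2,\qquad \kappa(F)=1+\sum_{i=1}^n\|a_i\|^2. \tag{1}
$$

The usual SVM objective $\frac\lambda2\|w\|^2+\frac1{2n}\sum_i(1-y_i\phi_i^Tw)_+^2$ takes this form after rescaling, with $a_i=-y_i\phi_i/\sqrt{n\lambda}$ and $b_i=-1$. We therefore call $F$ an *SVM* when all $b_i=-1$. In that case $\kappa(F)=1+\frac1{n\lambda}\sum_i\|\phi_i\|^2$.

Let $A(x)$ be the generalized Hessian of $F$. Sub-sampled and sketched Newton methods replace it by a cheaper symmetric matrix $H$ satisfying

$$
(1-\epsilon)H\preceq A(x)\preceq(1+\epsilon)H,\qquad 0<\epsilon\le1/2. \tag{2}
$$

This gives the following scheme.

> **Algorithm 1** Approximate Newton.
> 1. **Input:** $x^{(0)}$, $\epsilon$, and a step size rule.
> 2. **For** $t=0,1,\dots$ until $\nabla F(x^{(t)})=0$:
> 3. &emsp;Obtain $H^{(t)}$ satisfying (2) at $x^{(t)}$, and set $d^{(t)}=-[H^{(t)}]^{-1}\nabla F(x^{(t)})$.
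> 4. &emsp;Choose $\eta_t$, and set $x^{(t+1)}=x^{(t)}+\eta_td^{(t)}$.

Erdogdu and Montanari [6] applied a sub-sampled Newton method to SVMs and noted that their Lipschitz assumption on the Hessian fails there. Ye, Luo and Zhang [20] proved that continuity of the Hessian near the minimizer is enough for local linear convergence, and proposed this as the explanation. They later showed that, under the same assumption, the accuracy $\epsilon$ need not depend on the condition number [21].

However, the Hessian of (1) jumps whenever a sample crosses the margin. The explanation applies only after all crossings have ended, and it does not apply at all if a sample lies on the optimal margin. This leaves three questions.

1. How fast is Algorithm 1 while samples are still crossing the margin?
2. Is its local rate independent of the condition number if the Hessian jumps at the minimizer?
3. Do the jumps also harm a random sketch, or only a worst-case matrix allowed by (2)?

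Our answers are as follows.

1. With a Wolfe or exact line search, $O(\kappa^{3/2})$ iterations halve the optimality gap from any starting point. Once the non-support vectors have been identified, $O(\kappa^{1/2})$ iterations suffice (Theorem 1). The standard analysis gives $O(\kappa^2)$. The exponent $3/2$ is tight, and for backtracking the exponent $2$ is tight (Theorem 2). So the curvature condition of the line search changes the order of the complexity.
2. The local rate depends on the condition number. In the worst case, each halving takes $\Theta(1+\epsilon^2\kappa)$ iterations with backtracking and $\Theta\big(1+\epsilon\sqrt{\kappa/\log(1/\epsilon)}\big)$ iterations with exact line search (Theorem 3).
3. With unit steps and fresh Gaussian sketches, $O(p+\kappa)$ rows give local convergence. With a small constant times $\kappa$ rows, the method can fail to converge with probability one (Theorem 4).

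### 1.1 Related Work

Local rates for sub-sampled and sketched Newton methods with a continuous Hessian appear in [3, 6, 16, 17, 20, 21]. The global analysis of Roosta-Khorasani and Mahoney [17] loses one condition number in the step size and another in the quality of the direction. The affine-invariant analyses [7, 8] replace these factors by ratios between Hessians at different points. Both ratios can be of order $\kappa$ across a jump.

For SVMs with exact Hessians, finite termination was proved by Mangasarian [11] with backtracking and by Keerthi and DeCoste [9] with exact line search. Martínez and Qi [12] proved local convergence of inexact Newton methods for semismooth equations when the forcing terms are sufficiently small. Stochastic and lazy nonsmooth Newton methods are studied in [1, 5, 13, 15]. The superlinear rate in [5], for example, uses growing batches. We know of no earlier tight rate at a fixed Hessian accuracy, and of no separation between the two line searches in this setting.

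Our lower bounds borrow two classical ideas. One is zigzagging between constraints [19]. The other is a polyhedron with few facets and exponentially many vertices [10], which we build by repeated folding as Ben-Tal and Nemirovski [2] do.

## 2 Notation and Preliminaries

### 2.1 Notation

The residual of sample $i$ is $z_i(x)=a_i^Tx-b_i$. As in [9], the sample is *active* if $z_i(x)>0$. With $\mathcal I(x)$ the set of active samples,

$$
A(x)=I+\sum_{i\in\mathcal I(x)}a_ia_i^T .
$$

Let $x^*$ be the minimizer, $\Delta(x)=F(x)-F(x^*)$ and $\Delta_t=\Delta(x^{(t)})$. We write $\|v\|_A=(v^TAv)^{1/2}$ and $\kappa_0=\|I+\sum_ia_ia_i^T\|\le\kappa(F)$.

When discussing one step $x'=x+\eta d$, we put

$$
A=A(x),\quad g=\nabla F(x),\quad d_N=-A^{-1}g,\quad \delta=\|d_N\|_A,\quad D=-g^Td,\quad \varphi(\tau)=F(x+\tau d).
$$

The number $\delta$ is the Newton decrement. Condition (2) gives

$$
D\ge\tfrac12\delta^2,\qquad \|d\|_A^2\le\tfrac32D. \tag{3}
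$$

### 2.2 Step size rules

Fix $0<c_1<c_2<1$ with $c_1\le1/2$. We consider three standard rules [14, 18].

**Backtracking:** $\eta$ is the largest of $1,\frac12,\frac14,\dots$ that satisfies the Armijo condition $\varphi(\eta)\le\varphi(0)-c_1\eta D$.

**Wolfe:** $\eta>0$ satisfies the Armijo condition and the curvature condition $\varphi'(\eta)\ge-c_2D$.

**Exact:** $\eta$ minimizes $\varphi$. For (1), this can be done by sorting $n$ breakpoints [9].

A *run* is any sequence that Algorithm 1 can produce. The letters $c$ and $C$ denote positive constants that depend at most on $c_1,c_2$ and may change from line to line.

## 3 Global Convergence

### 3.1 Upper and lower bounds

All iterates lie in the level set $\mathcal L=\{x:F(x)\le F(x^{(0)})\}$. Let $A_0=I+\sum a_ia_i^T$, where the sum is over the samples that are active on all of $\mathcal L$. Let $J$ be the set of samples that are active at some points of $\mathcal L$ and inactive at others. Define

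$$
\Gamma=\sum_{i\in J}a_i^TA_0^{-1}a_i,\qquad
\nu=1+\Big\|\sum_{i\in J:\ z_i(x^*)<0}A_0^{-1/2}a_ia_i^TA_0^{-1/2}\Big\| .
$$

The number $\Gamma\le\kappa(F)$ is the total size of the possible jumps. The number $\nu\le\kappa_0$ counts only the jumps caused by non-support vectors.

**Theorem 1.** *Every run with Wolfe or exact steps satisfies $\Delta_{t+T}\le\Delta_t/2$ for all $t$ and all*

$$
T\ge C\nu(1+\sqrt\Gamma).
$$

*In particular, $O(\kappa(F)^{3/2})$ iterations always halve the gap. If no sample with $z_i(x^*)<0$ is active anywhere on $\mathcal L$, then $O(\kappa(F)^{1/2})$ iterations do.*

**Theorem 2.** *Let $0<\epsilon\le1/2$, and let $\kappa$ be large enough in terms of $\epsilon$. In each case below there are an SVM in dimension $O(\log\kappa)$ with $\kappa(F)\le\kappa$, and a run with $\Delta_T>\Delta_0/2$.*

1. *The steps are exact and also satisfy the Wolfe conditions, and $T\ge c\,\epsilon^6\kappa^{3/2}/\log^3\kappa$.*
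2. *The steps are chosen by backtracking, and $T\ge c\,\epsilon^6\kappa^{2}/\log^3\kappa$.*

*In both cases, one exact Newton step from $x^{(0)}$ reaches $x^*$.*

### 3.2 Why the line search matters

A single step can be as short as $1/\kappa$ under any of the three rules, so Theorem 1 has to average over many steps. A short step can satisfy the curvature condition only by pushing inactive samples well past the margin. This raises a weighted *unsquared* hinge loss. That loss is bounded, and it can fall only through active samples. Active samples appear in the Hessian, so their motion is paid for by a decrease in $F$. Hence short steps cannot be too frequent.

Backtracking can stop just before the margin. The sample that blocked the step then stays out of the Hessian and can block again.

## 4 Local Convergence

### 4.1 Line search methods

If $x^{(0)}$ is close enough to $x^*$, then $\nu=1$ and only samples with $z_i(x^*)=0$ belong to $J$. We write $\Gamma_*$ for the resulting value of $\Gamma$. It vanishes when the Hessian is continuous at $x^*$. We measure the local rate by the asymptotic number of iterations per halving,

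$$
T_\infty=\limsup_{t\to\infty}\frac{t}{\log_2(\Delta_0/\Delta_t)},
$$

with $T_\infty=0$ if the run terminates.

**Theorem 3.** *Every run satisfies the following bounds.*

1. *With backtracking, $T_\infty\le C(1+\epsilon^2\Gamma_*)$.*
2. *With exact steps, $T_\infty\le C\big(1+\epsilon\sqrt{\Gamma_*/\log(1/\epsilon)}\big)$.*

*Both bounds are sharp. Uniformly in $0<\epsilon\le1/2$ and $\kappa\ge1$, the supremum of $1+T_\infty$ over all runs on SVMs with $\kappa(F)\le\kappa$ is, respectively,*

$$
\Theta(1+\epsilon^2\kappa)\qquad\text{and}\qquad\Theta\Big(1+\epsilon\sqrt{\kappa/\log(1/\epsilon)}\Big).
$$

*The slow runs can start arbitrarily close to $x^*$. In the second case they also satisfy the Wolfe conditions.*

### 4.2 Sketch Newton with unit steps

Sketch Newton [16], as stated in [20, Algorithm 2], takes $\eta_t=1$ and $H=B^TS^TSB$, where $B^TB=A(x)$. Let $S$ have $m$ rows and independent $N(0,1/m)$ entries, drawn afresh at each iteration.

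**Theorem 4.** *There is an absolute constant $C$ with the following properties.*

1. *Let $m\ge C(p+\Gamma_*)$ and $0<\varrho<1$. If $x^{(0)}$ is close enough to $x^*$, then with probability at least $1-\varrho$ we have $\Delta_t\le\varrho^{-1}(1+\Gamma_*)4^{-t}\Delta_0$ for all $t$.*
2. *Let $p\ge C\log\log\kappa$ and $Cp\le m\le\kappa/C$. There is an SVM in dimension $p$ with $\kappa(F)\le\kappa$ on which, from every $x^{(0)}\ne x^*$, the iterates converge to $x^*$ with probability zero.*

### 4.3 Refinement

The refined methods of [20] improve the direction by iterative refinement, $d\leftarrow d-H^{-1}(Ad+g)$. After $j$ refinements, the error matrix $E=I-A^{1/2}H^{-1}A^{1/2}$ is replaced by $E^{j+1}$. So the upper bounds of Theorem 3 hold with $\epsilon^{j+1}$ in place of $\epsilon$, and the local rate is independent of $\kappa$ once

$$
j+1\ge\frac{\log\kappa}{2\log(1/\epsilon)} .
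$$

For even $j$, the matrix $E^{j+1}$ ranges over all symmetric matrices of norm at most $\epsilon^{j+1}$, so the lower bounds carry over too.

### 4.4 Comparison with previous work

The standard argument uses $\varphi(\eta)\le\varphi(0)-\eta D+\frac12\kappa_0\eta^2\|d\|^2$ and $\delta^2\ge2\Delta/\kappa_0$. It gives $O(\kappa_0^2)$ iterations per halving for all three rules. Theorem 1 gives $O(\kappa_0\sqrt{\kappa(F)})$. Since $\kappa(F)\le p\kappa_0$, this is better whenever $\kappa_0\gg p$. Table 1 summarizes the worst cases.

**Table 1.** Iterations per halving for fixed $\epsilon$. The notation $\tilde\Theta$ hides a factor $\log^3\kappa$.

| Setting | Global | Local |
|---|---|---|
| Continuous Hessian [17, 21] | $O(\kappa^2)$ | $O(1)$ |
| SVM, backtracking | $\tilde\Theta(\kappa^2)$ | $\Theta(\kappa)$ |
| SVM, Wolfe or exact steps | $\tilde\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{1/2})$ |

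## 5 Conclusion

Continuity of the Hessian, unlike Lipschitz continuity, cannot be dropped from the theory of sub-sampled Newton methods without cost. For SVMs we have determined the exponents of this cost. They are smaller when the line search enforces the curvature condition.

The lower bounds of Theorems 2 and 3 use the worst matrices allowed by (2), so they limit every analysis based on that condition alone. We have not determined the rate of random samples combined with a line search, or the sharp dependence of the global bounds on $\epsilon$.

## Appendix A. Some Important Lemmas

**Lemma 5.** *A vector $d$ equals $-H^{-1}g$ for some $H$ satisfying (2) if and only if $\|d-d_N\|_A\le\epsilon\|d_N\|_A$.*

*Proof.* Condition (2) says that the symmetric matrix $E=I-A^{1/2}H^{-1}A^{1/2}$ has norm at most $\epsilon$. Also $A^{1/2}(d-d_N)=-EA^{1/2}d_N$. This proves necessity. For sufficiency, any vector of norm at most $\epsilon\|w\|$ is the image of $w$ under a multiple of a reflection, with multiplier at most $\epsilon$ in absolute value. ∎

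We call $\|d-d_N\|_A/\|d_N\|_A$ the *relative error* of $d$.

**Lemma 6.** *Put $s_i=a_i^Td$ and $N(\tau)=\sum_{i\notin\mathcal I(x)}(z_i(x)+\tau s_i)_+s_i$. On $[0,\infty)$, the function $N$ is convex, $N(0)=0$, and*

$$
-D+N(\tau)\le\varphi'(\tau)\le-D+\tau\|d\|_A^2+N(\tau). \tag{4}
$$

*If $\eta$ is the exact step and $z_i(x')\ge0$ for all $i\in\mathcal I(x)$, then $\eta$ satisfies the Wolfe conditions.*

*Proof.* Only terms with $s_i>0$ contribute to $N$, and these are convex. The ridge term contributes $\tau\|d\|^2$ to $\varphi'(\tau)-\varphi'(0)$, and each active sample contributes between $0$ and $\tau s_i^2$. This gives (4).

Under the last hypothesis, the upper bound in (4) is an equality on $[0,\eta]$. Hence $\varphi'$ is convex there, and $\varphi'(\tau)\le-D(1-\tau/\eta)$. Integrating gives $\varphi(\eta)\le\varphi(0)-\eta D/2$. The curvature condition holds because $\varphi'(\eta)=0$. ∎

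**Lemma 7.** *For $x\in\mathcal L$ we have $\Delta(x)\le\nu\delta^2/2\le\nu D$.*

*Proof.* Split $\mathcal I(x)$ into $\mathcal I_1=\{i\in\mathcal I(x):z_i(x^*)\ge0\}$ and the remainder $\mathcal I_2\subseteq J$. Define

$$
Q(y)=\tfrac12\|y\|^2+\tfrac12\sum_{\mathcal I_1}z_i(y)^2+\tfrac12\sum_{\mathcal I_2}z_i(y)_+^2 .
$$

Then $Q(x)=F(x)$, $\nabla Q(x)=g$ and $Q(x^*)\le F(x^*)$. The function $Q$ is $1$-strongly convex in the norm of $A_1=I+\sum_{\mathcal I_1}a_ia_i^T\succeq A_0$. Therefore $\Delta(x)\le Q(x)-\min Q\le\frac12g^TA_1^{-1}g$. Finally, $A\preceq A_1+(\nu-1)A_0\preceq\nu A_1$. The second inequality follows from (3). ∎

**Lemma 8.** *Let $F$ have the form (1), with $z_i(x^*)\le0$ for all $i$. Any finite run on $F$ with relative errors at most $\epsilon/2$ can be reproduced, with the same step sizes and gaps, on an SVM $\tilde F$ in dimension $p+1$ with $\kappa(\tilde F)\le\kappa(F)+2$. If the samples active at $x^{(0)}$ have $z_i(x^*)=0$, then one exact Newton step from the new starting point minimizes $\tilde F$.*

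*Proof.* For a large integer $n_0$, put $s^*=\sqrt{n_0}/2$, $\beta_i=(1+b_i)/s^*$, and

$$
\tilde F(x,s)=\tfrac12\|x\|^2+\tfrac12s^2+\tfrac{n_0}2\big(1-s/\sqrt{n_0}\big)_+^2+\tfrac12\sum_i(1+a_i^Tx-\beta_is)_+^2 .
$$

This is an SVM with $n+n_0$ samples, and $\kappa(\tilde F)=\kappa(F)+1+\sum_i\beta_i^2$. On the slice $s=s^*$ it equals $F$ plus a constant, and its minimizer is $(x^*,s^*)$.

As $n_0\to\infty$, its gradient and Hessian at $(x,s^*)$ tend to $(g,0)$ and $\operatorname{diag}(A,2)$. So for large $n_0$, each of the finitely many directions $(d^{(t)},0)$ has relative error at most $\epsilon$, and Lemma 5 applies. The line searches take place inside the slice and are unchanged.

Under the last hypothesis, the gradient of the quadratic model at the starting point vanishes at $(x^*,s^*)$. ∎

## Appendix B. Proof of Theorem 1

Put $\gamma_i=(a_i^TA_0^{-1}a_i)^{1/2}$ and

$$
\Phi(x)=\sum_{i\in J}\gamma_i\,z_i(x)_+ .
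$$

The function $z\mapsto z_+^2/2$ is convex with a $1$-Lipschitz derivative. Hence

$$
F(y)-F(x)-\nabla F(x)^T(y-x)\ge\tfrac12\sum_i\big(z_i(y)_+-z_i(x)_+\big)^2 .
$$

By the Cauchy–Schwarz inequality,

$$
|\Phi(y)-\Phi(x)|\le\sqrt{2\Gamma\,(F(y)-F(x))}\qquad\text{whenever }\nabla F(x)^T(y-x)=0. \tag{5}
$$

We claim that every step satisfies

$$
\Phi(x')-\Phi(x)\ge c\sqrt D-C(1+\sqrt\Gamma)\,\frac{F(x)-F(x')}{\sqrt D}. \tag{6}
$$

**Wolfe steps.** A sample that is inactive at $x$ and active at $x'$ belongs to $J$, and $s_i\le\gamma_i\|d\|_{A_0}\le\gamma_i\|d\|_A$. By (4) and the curvature condition, these samples raise $\Phi$ by at least

$$
\frac{N(\eta)}{\|d\|_A}\ge\frac{(1-c_2)D}{\|d\|_A}-\eta\|d\|_A .
$$

The samples active at $x$ lower $\Phi$ by at most $\sum_{J\cap\mathcal I(x)}\gamma_i\eta|s_i|\le\sqrt\Gamma\,\eta\|d\|_A$. With (3) we obtain

$$
\Phi(x')-\Phi(x)\ge(1-c_2)\sqrt{2D/3}-(1+\sqrt\Gamma)\,\eta\sqrt{3D/2}.
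$$

The Armijo condition gives $\eta D\le(F(x)-F(x'))/c_1$, and (6) follows.

**Exact steps.** By (4), $N(\eta)\le D$. Convexity then gives $N(\tau)\le D\tau/\eta$ on $[0,\eta]$. With $\bar\eta=\min(\eta,1)$, it follows that $\varphi'(\tau)\le-D+\frac52D\tau/\bar\eta$ on this interval. Integrating up to $2\bar\eta/5$ yields

$$
F(x)-F(x')\ge\bar\eta D/5 .
$$

If $\eta\le1$, the argument for Wolfe steps applies with $1/5$ and $0$ in place of $c_1$ and $c_2$. If $\eta>1$, then $\sqrt D\le5(F(x)-F(x'))/\sqrt D$, and (5) gives

$$
|\Phi(x')-\Phi(x)|\le\sqrt{10\Gamma}\,\frac{F(x)-F(x')}{\sqrt D}.
$$

These two inequalities imply (6).

**Summation.** Suppose that $\Delta_{t+T}>\Delta_t/2$. By Lemma 7, each of these $T$ steps has $D\ge\Delta_t/(2\nu)$. By (5), applied at $x^*$, their total change in $\Phi$ is at most $2\sqrt{2\Gamma\Delta_t}$. Summing (6) gives

$$
cT\sqrt{\Delta_t/(2\nu)}\le2\sqrt{2\Gamma\Delta_t}+C(1+\sqrt\Gamma)\sqrt{2\nu\Delta_t}.
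$$

Hence $T\le C\nu(1+\sqrt\Gamma)$. ∎

## Appendix C. Proof of Theorem 2

The objective has three separate blocks. A *ladder* holds most of the gap, but has a tiny Newton decrement just outside each of its many vertices. A *spring* dominates the Newton direction at those points. A *brake* forces short steps while the spring relaxes.

Let $\mu=c_0\epsilon$ for a small absolute constant $c_0$, and let

$$
R=\sqrt{\kappa/12},\qquad L=\lceil2\log_2R\rceil,\qquad\omega=\mu/\sqrt L .
$$

Let $\alpha$ be the integer power of two with $L^3/(\mu^4R^2)\le\alpha<2L^3/(\mu^4R^2)$. We take $\kappa$ so large that $\alpha\le\mu$. Then

$$
L^{3/2}/R\le\mu^2\sqrt\alpha,\qquad2^{-L}\le\mu\alpha,\qquad\mu^2R\ge\mu^{-1/2}. \tag{7}
$$

All constants in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute. We also use the scalar function

$$
\psi(u)=\tfrac12u^2+\tfrac12(R^2-1)u_+^2 . \tag{8}
$$

### C.1 The ladder

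For $v=(v_0,\dots,v_L)$, put $\bar v_0=\omega v_0$ and $\bar v_l=v_l$ for $l\ge1$. Define $2L+1$ affine functions

$$
h_l^\pm(v)=\pm(\bar v_{l-1}-\omega2^{-l})-v_l\quad(1\le l\le L),\qquad h_{L+1}(v)=\omega2^{-L-1}-v_L .
$$

All of them are negative at $v^*=(0,\omega,\dots,\omega)$. The ladder is

$$
G(v)=\tfrac12\|v-v^*\|^2+\frac{R^2}{2L}\sum_hh(v)_+^2 .
$$

Let $\mathcal G$ be the set of odd multiples of $2^{-L-1}$ in $(0,1)$. For $\tau\in\mathcal G$, define

$$
y_0=\tau,\qquad y_l=|y_{l-1}-2^{-l}|,\qquad v(\tau)=(\tau,\omega y_1,\dots,\omega y_L).
$$

By induction, $y_l$ is an odd multiple of $2^{-L-1}$ in $(0,2^{-l})$. In particular, $y_L=2^{-L-1}$. So every $h$ is nonpositive at $v(\tau)$, and exactly $L+1$ of them vanish there: one from each pair, and $h_{L+1}$. We call these *tight*.

Each $y_l$ is $1$-Lipschitz in $\tau$. With $e_0$ the first coordinate vector, this gives

$$
\|v(\tau)-v^*-\tau e_0\|\le\mu,\qquad\|v(\tau)-v(\tau')-(\tau-\tau')e_0\|\le\mu|\tau-\tau'|. \tag{9}
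$$

For $\tau\ge1/2$, define $\pi_l=-(1+l/L)$ for $l\ge1$, and choose $\pi_0$ so that

$$
\pi^T(v(\tau)-v^*)=0. \tag{10}
$$

Then $|\pi_0|\le4L\omega$. Every tight function increases along $\pi$. Indeed, the rate is at least $1-4\mu^2$ for $l=1$, at least $1/L$ for $2\le l\le L$, and $2$ for $h_{L+1}$.

Put $\hat v(\tau)=v(\tau)+\zeta\pi$, where $\zeta>0$ is chosen last and is sufficiently small. Exactly the tight samples are active at $\hat v(\tau)$. We claim that

$$
\text{the Newton decrement of }G\text{ at }\hat v(\tau)\text{ is at most }4\mu\sqrt\alpha. \tag{11}
$$

Let $A$ be the Hessian of $G$ there. For a vector $q$, let $s_1,\dots,s_{L+1}$ be the derivatives of the tight functions along $q$. Back substitution gives $|q_l|\le\sum_j|s_j|$ for $l\ge1$, and $\omega|q_0|\le\sum_j|s_j|$. Also $\|q\|_A^2\ge(R^2/L)\sum_js_j^2$. Therefore

$$
|(v(\tau)-v^*)^Tq|\le\Big(\frac1\omega+\omega L\Big)\sum_j|s_j|\le\frac{3L^{3/2}}{\mu R}\|q\|_A\le3\mu\sqrt\alpha\,\|q\|_A .
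$$

Since $\nabla G(\hat v(\tau))\to v(\tau)-v^*$ as $\zeta\to0$, this proves (11).

### C.2 The run

Let $F(v,u,w)=G(v)+\psi(u)+W(w)$. The brake $W$ is specified below and has minimum $W(0)=0$. After translating $v$, the function $F$ has the form (1), with minimum value $0$ and $\kappa(F)\le11R^2$. Write $U=Ru$.

The run consists of rounds. A round starts with $v=v(\tau)$ and $U=0$. Let $\tau'\in\mathcal G$ be a point nearest to $(1-\alpha)\tau$, so that $\tau-\tau'=\alpha\tau+O(\mu\alpha)$ by (7). The round has three kinds of steps.

- **Advance**, with $\eta=\alpha$. Move $v$ to $\hat v(\tau')$, and move $U$ to a value in $[\sqrt\alpha/2,2\sqrt\alpha]$.
- **Stall**, with $\eta=(U-U')/U$. Keep $v$ fixed and reduce $U$ to some $U'\ge U/2$. Repeat while $U\ge\sqrt\alpha/4$.
- **Release**, with $\eta=1$. Move $v$ to $v(\tau')$ and $U$ to $0$, keeping $w$ fixed.

In each case $d=(x'-x)/\eta$. The brake will have two properties.

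- **(a)** Its Newton decrement is always $O(\mu\sqrt\alpha)$.
- **(b)** In the norm of its current Hessian, it moves by $O(\mu\alpha)$ in an advance and by $O(\mu(U-U'))$ in a stall.

We check that every direction then has relative error $O(\mu)$. Vector errors are measured in the norm of $A(x)$.

At the start of an advance, the ladder and the spring have identity Hessians. By (9) and (a), $d_N=-\tau e_0+O(\mu)$. The spring moves by at most $2\sqrt\alpha/R\le2\mu^2\alpha$. So (9) and (b) give $d=-\tau e_0+O(\mu)$ as well.

In a stall or a release, the spring components of $d$ and $d_N$ are both $-u$, which has norm $U\ge\sqrt\alpha/8$. All other components of both vectors are $O(\mu\sqrt\alpha)$, by (11), (a), (b) and the smallness of $\zeta$.

For small $c_0$, all relative errors are therefore at most $\epsilon/2$.

The release is an exact step by (10). It deactivates samples only at its endpoint, so Lemma 6 shows that it is valid under all three rules. It remains to make the advances and stalls valid.

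### C.3 The brake for exact steps

Let $W(w)=\psi(w_1)+\psi(w_2)+\psi(w_3)$ and $\ell=\sqrt\alpha/(\mu R)$. The vector $w$ is always a cyclic shift of $(\ell/R,0,-\ell)$. Its decrement is $\sqrt2\,\ell$, so (a) holds by (7).

In an advance, keep $w$ fixed and choose $U>0$ by

$$
U^2=-\nabla G(\hat v(\tau'))^T\big(\hat v(\tau')-v(\tau)\big)=\alpha\tau^2(1+O(\mu)).
$$

The estimate follows from (9). We will have $\tau\ge0.9$, so $U$ is in the required range. By construction $\nabla F(x')^T(x'-x)=0$, and the step is exact.

In a stall, move $w$ from $(\ell/R,0,-\ell)$ to $w'=(0,-\ell,\ell/R)$. This displacement has norm at most $\sqrt6\,\ell$, and $\nabla W(w')^T(w'-w)=(R+2)\ell^2$. The step is exact if

$$
U'(U-U')=(R+2)\ell^2 .
$$

By (7), the right side is at most $2\sqrt\mu\,\alpha\le U^2/4$. So there is a root $U'\ge U/2$, and it satisfies

$$
U-U'=\Theta\big(\sqrt\alpha/(\mu^2R)\big)=\Theta(\ell/\mu).
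$$

This proves (b) and shows that each round has $\Omega(\mu^2R)$ stalls. No active residual becomes negative in a single step, so Lemma 6 gives the Wolfe conditions.

### C.4 The brake for backtracking

Let $\eta_s$ be the integer power of two with $(\mu R)^{-2}\le\eta_s<2(\mu R)^{-2}$. Put $\ell_1=\mu\alpha$, $\ell_2=\mu\eta_s\sqrt\alpha$, and

$$
W(w)=\sum_{j=1}^2\Big[\tfrac12w_j^2+\tfrac{R^2}2(w_j-\ell_j)_+^2+\tfrac{R^2}2(-w_j-\ell_j)_+^2\Big].
$$

We keep $w_j=\pm\ell_j$, so these four samples are never active. An advance sets $U=\sqrt\alpha/2$ and flips the sign of $w_1$. A stall sets $U'=(1-\eta_s)U$ and flips the sign of $w_2$. Properties (a) and (b) are immediate.

Both steps satisfy the Armijo condition, because $F(x)-F(x')\ge\eta D/2$:

- In an advance, $\eta D=\alpha\tau^2(1+O(\mu))$ and $F(x)-F(x')=\alpha\tau^2(1+O(\mu))-\alpha/8$.
- In a stall, $\eta D=\eta_sU^2+2\ell_2^2$ and $F(x)-F(x')=\eta_sU^2(1-\eta_s/2)$.

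Let $w_j$ be the coordinate that is flipped. In both cases $R^2\ell_j^2\ge\eta D$, because $R^2\ell_1^2\ge\alpha/\mu^2$ and $R^2\ell_2^2\ge\eta_s\alpha$. A trial step $s\eta$ with $s\ge2$ takes $w_j$ past the margin by $2(s-1)\ell_j$. By convexity of the other terms,

$$
\varphi(s\eta)\ge\varphi(0)-s\eta D+2(s-1)^2R^2\ell_j^2\ge\varphi(0).
$$

So backtracking rejects all longer trials and returns exactly $\eta$. Each round has $\Omega(\mu^2R^2)$ stalls.

### C.5 Counting iterations

Start at the largest $\tau\in\mathcal G$, and perform rounds while $\tau\ge0.9$. There are $\Omega(1/\alpha)=\Omega(\mu^4R^2/L^3)$ rounds. Throughout them $v_0\ge0.8$, so $F\ge0.32$, whereas $F(x^{(0)})\le\frac12+O(\mu^2)$. Hence the gap is not halved.

The number of iterations is $\Omega(\mu^6R^3/L^3)$ for exact steps and $\Omega(\mu^6R^4/L^3)$ for backtracking. No sample is active at the minimizer. The only sample that can be active at $x^{(0)}$ is a brake sample with zero residual at the minimizer. Lemma 8 now completes the proof. ∎

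## Appendix D. Proofs of the Theorems of Section 4

The algorithms are affine invariant. So we may move $x^*$ to $0$ and normalize $A_0=I$. Near the minimizer we then have

$$
\Delta(x)=\tfrac12r(x)^2,\qquad r(x)^2=\|x\|^2+\sum_{i\in J}(a_i^Tx)_+^2,\qquad\sum_{i\in J}\|a_i\|^2=\Gamma_* . \tag{12}
$$

In this model $g=Ax$, $d_N=-x$ and $\delta=r(x)=\|x\|_A$. By Lemma 5, the possible directions are

$$
d=-x+\xi,\qquad\|\xi\|_A\le\epsilon\,r(x).
$$

Runs with a line search converge, by Theorem 1 and the standard bound in Section 4.4. So they eventually coincide with runs on (12).

The lower bounds use the SVM

$$
\tfrac12\sum_{j=1}^p\Big[x_j^2+(1-\rho x_j)_+^2+\big(1-(\rho+\rho^{-1})x_j\big)_+^2\Big],\qquad0<\rho\le1. \tag{13}
$$

Its minimizer is $x_j^*=\rho/(1+\rho^2)$. In the variables $\sqrt{1+\rho^2}\,(x_j^*-x_j)$, its local model is $\sum_j\psi(x_j)$, with $\psi$ as in (8) and $R^2=2+\rho^{-2}$. Every $R^2\ge3$ can be obtained in this way, and $\kappa(F)\le2pR^2$.

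### D.1 Proof of Theorem 3 for backtracking

**Upper bound.** For $\eta\le1$ and inactive $i$, we have $(a_i^T(x+\eta d))_+\le\eta|a_i^T\xi|$. Using (3),

$$
\varphi(\eta)\le\varphi(0)-\eta D+\tfrac12\eta^2\big(\tfrac32+2\epsilon^2\Gamma_*\big)D .
$$

Backtracking therefore returns $\eta\ge1/(3+4\epsilon^2\Gamma_*)$. The gap decreases by at least $c_1\eta D\ge c_1\eta\Delta(x)$.

**Lower bound.** Let $\eta\le1/2$ be a power of two. Take $p=3$, $\ell=\epsilon\eta/2$ and $R^2=1+32/(\epsilon^2\eta)$. Consider the step

$$
x=(-1,-\ell,0),\qquad x'=(1-\eta)(-1,0,-\ell).
$$

Here $A=I$ and $\|\xi\|\le\sqrt2\,\ell/\eta\le\epsilon$. We have $\eta D=\eta+\ell^2$ and $F(x)-F(x')\ge3\eta/4$, so the Armijo condition holds. For $s\ge2$,

$$
\varphi(s\eta)\ge\varphi(0)-2s\eta+\tfrac12(R^2-1)(s-1)^2\ell^2\ge\varphi(0).
$$

So longer trials are rejected. The point $x'$ is a scaled permutation of $x$, and the step repeats forever at any initial scale. Thus $T_\infty\ge c/\eta$, while $\kappa(F)\le C/(\epsilon^2\eta)$. This proves the lower bound when $\epsilon^2\kappa$ exceeds a constant. Otherwise it is trivial. ∎

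### D.2 Proof of Theorem 3 for exact steps

**Upper bound.** For $\epsilon>1/100$, use Theorem 1 with $\nu=1$. So let $\epsilon\le1/100$ and $\Lambda=\log(1/\epsilon)$. Write $r_t=r(x^{(t)})$ and $A_t=A(x^{(t)})$, and normalize $r_0=1$. It suffices to show that

$$
r_T^2>\epsilon^{1/4}\quad\Longrightarrow\quad T\le2\Lambda+4\epsilon\sqrt{\Gamma_*\Lambda}. \tag{14}
$$

Indeed, every longer block of steps then achieves $\Omega(\Lambda)$ halvings.

For the current point $x$ and any vectors $y,w$, the Cauchy–Schwarz inequality gives

$$
\Big|\nabla F(y)^Tw-\sum_{i\notin\mathcal I(x)}(a_i^Ty)_+\,a_i^Tw\Big|\le\|y\|_A\|w\|_A . \tag{15}
$$

In particular, $\nabla F(y)^Tx\le\|y\|_A\,r(x)$. We also have $\nabla F(y)^Ty=r(y)^2$.

*Step sizes.* Consider one of the $T$ steps. Put $r=r(x)$ and $q=r(x')^2/r^2>\epsilon^{1/4}$. If $\eta\ge1$, then $\varphi'(1)\le0$, and so

$$
r(x')^2\le r(\xi)^2\le\nabla F(\xi)^Tx\le\epsilon r^2 .
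$$

This contradicts the bound on $q$. Hence $\eta<1$, and exactness gives

$$
r(x')^2=\nabla F(x')^T\xi=\nabla F(x')^Tx\le(1-\eta+\eta\epsilon)r^2 . \tag{16}
$$

Multiplying over the steps shows that $\sum_{t<T}\eta_t\le\Lambda/3$. Moreover,

$$
1-\eta\ge\frac{q-\epsilon}{1-\epsilon}\ge q^2,
$$

where the last inequality uses $\epsilon/(1-\epsilon)\le q\le1$. Thus $P_t=\prod_{s<t}(1-\eta_s)\ge r_t^4\ge\sqrt\epsilon$ for $t\le T$.

*Rescaling.* Let $y_t=x^{(t)}/P_t$. Then $y_{t+1}=y_t+w_t$ with $w_t=\eta_t\xi_t/P_{t+1}$, and

$$
\sum_{t<T}\|w_t\|_{A_t}\le\epsilon\sum_{t<T}\Big(\frac1{P_{t+1}}-\frac1{P_t}\Big)\le\sqrt\epsilon. \tag{17}
$$

Dropping the inactive terms shows that $r(y_{t+1})\ge r(y_t)-\|w_t\|_{A_t}$. So $r(y_t)\ge0.9$ throughout.

*Short steps.* Call a step short if $\eta_t\le1/4$. At most $2\Lambda$ steps are not short. For a short step and $i\notin\mathcal I(x^{(t)})$, put $u_{i,t}=(a_i^Tx^{(t+1)})_+/r_t$. Call $(i,t)$ an *entry* if $u_{i,t}>0$.

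In a short step, $r_{t+1}\ge(1-\eta_t-\eta_t\epsilon)r_t\ge0.74\,r_t$. Applying (15) with $y=x^{(t+1)}$ and $w=\xi_t$, and using (16), we get

$$
\tfrac12\le\sum_iu_{i,t}\,a_i^T\xi_t/r_t\le2 .
$$

Every entry satisfies $u_{i,t}/\eta_t\le a_i^T\xi_t/r_t\le\epsilon\|a_i\|$. Hence

$$
\sum_i\|a_i\|u_{i,t}\ge\frac1{2\epsilon},\qquad\sum_iu_{i,t}^2\le2\eta_t . \tag{18}
$$

We now bound the sum of $\|a_i\|u_{i,t}$ over all entries. First take the last entry of each sample. By the Cauchy–Schwarz inequality and (18), these contribute at most $\sqrt{\Gamma_*\Lambda}$ in total.

After any other entry, $a_i^Ty_{t+1}\ge u_{i,t}\,r(y_t)\ge0.9\,u_{i,t}$. Before the sample enters again, this residual must return to a nonpositive value through steps that start with $i$ active. By (17), all such entries contribute at most

$$
\frac1{0.9}\sum_{t<T}\ \sum_{i\in\mathcal I(x^{(t)})}\|a_i\|\,|a_i^Tw_t|\le\frac{\sqrt{\Gamma_*\epsilon}}{0.9}\le\sqrt{\Gamma_*\Lambda}.
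$$

By the first inequality in (18), there are at most $4\epsilon\sqrt{\Gamma_*\Lambda}$ short steps. This proves (14).

**Lower bound.** Let $\epsilon\le1/2$, $\Lambda=\log(1/\epsilon)$ and $T\ge18$. Take

$$
q=1-1/T,\qquad k=\lceil4T\Lambda\rceil,\qquad p=k+1,\qquad R^2=18T/\epsilon^2 .
$$

Put $u_i=q^i-q^k$ for $0\le i\le k$, and $S=\sum_iu_i^2$. Since $q^k\le\epsilon^4\le1/16$, we have $u_i\ge11/16$ for $i\le T/4$. Thus $S\ge T/9$. With indices taken cyclically, consider

$$
x=\frac1R(u_0,\dots,u_k),\qquad x'=\frac\theta R(u_1,\dots,u_k,u_0),\qquad\theta=\frac1S\sum_iu_iu_{i+1}.
$$

The choice of $\theta$ gives $\nabla F(x')^T(x'-x)=0$. Also

$$
\theta=1-\frac1{2S}\sum_i(u_i-u_{i+1})^2\in[1-9/T,\,1).
$$

Set $\eta=1-\theta q\ge1/T$, so that $\eta\xi=x'-\theta qx$. On the $k$ active coordinates, this vector equals $-\theta q^k/(TR)$. On the inactive coordinate, it equals $\theta u_0/R$. Using $k\le5T\Lambda$ and $5\Lambda\epsilon^6\le1/18$, we obtain

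$$
\eta^2\|\xi\|_A^2\le\frac{k\epsilon^8}{T^2}+\frac1{R^2}\le\frac{\epsilon^2}{9T}\le\epsilon^2\eta^2S .
$$

Since $r(x)^2=S$, this is a valid exact step. It satisfies the Wolfe conditions by Lemma 6. The step repeats forever up to scaling and a cyclic shift. Hence $T_\infty\ge cT$, while $\kappa(F)\le2pR^2\le216\,T^2\Lambda/\epsilon^2$. This proves the lower bound when $\epsilon^2\kappa/\Lambda$ exceeds a constant. Otherwise it is trivial. ∎

### D.3 Proof of Theorem 4

We can write $H=A^{1/2}(G^TG/m)A^{1/2}$, where $G=[g_1,G_2]$ is a standard Gaussian $m\times p$ matrix with first column $g_1$. By block inversion, the first column of $(G^TG)^{-1}$ is $X^{-1}(1,-G_2^+g_1)$. Here $X\sim\chi^2_{m-p+1}$ is the squared distance from $g_1$ to the range of $G_2$. The vector $G_2^+g_1$ is independent of $X$. It has the law of a standard Gaussian vector divided by $\sqrt Z$, with an independent $Z\sim\chi^2_{m-p+2}$. These are standard facts about Gaussian regression [4].

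By rotation invariance, a step on (12) therefore has the law

$$
x'=\Big(1-\frac mX\Big)x+\beta\,r(x)\,A^{-1/2}\zeta,\qquad\beta=\frac m{X\sqrt Z}. \tag{19}
$$

The vector $\zeta$ is an independent standard Gaussian on the orthogonal complement of the unit vector $u=A^{1/2}x/r(x)$.

**Part 1.** Let $M=I+\sum_{i\in J}a_ia_i^T$. For $m\ge Cp$, the inverse moments of the $\chi^2$ law give $\mathbb E(1-m/X)^2=O(p/m)$ and $\mathbb E\beta^2=O(1/m)$. Also $r(x)\le\|x\|_M$ and $\operatorname{tr}(MA^{-1})\le p+\Gamma_*$. Hence

$$
\mathbb E\|x'\|_M^2\le O\Big(\frac{p+\Gamma_*}m\Big)\|x\|_M^2\le\tfrac14\|x\|_M^2 .
$$

So $4^t\|x^{(t)}\|_M^2$ is a nonnegative supermartingale. With probability at least $1-\varrho$, it never exceeds $\|x^{(0)}\|_M^2/\varrho\le2(1+\Gamma_*)\Delta_0/\varrho$. On this event, a sufficiently close start keeps all iterates in the region where (12) holds.

**Part 2.** Use (13) with $R^2=\kappa/(2p)$, and consider first its local model. Write $\zeta=h-(u^Th)u$, with $h$ standard Gaussian in $\mathbb R^p$. Then (19) becomes

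$$
A^{1/2}x'=\beta\,r(x)\,(h+\sigma u),\qquad\sigma=(X/m-1)\sqrt Z-u^Th .
$$

Call a step *typical* if the following three conditions hold.

- We have $\beta\ge1/(2\sqrt m)$ and $|\sigma|\le\sqrt p/20$.
- At least $0.3p$ coordinates have $h_j<-1/2$.
- If $x$ has at least $p/4$ negative coordinates, then at least $0.03p$ of them have $h_j>1$.

Since $m\ge Cp$, Gaussian, $\chi^2$ and binomial tail bounds show that a step is typical with conditional probability $1-O(e^{-cp})$.

In a typical step, at most $p/100$ coordinates have $|\sigma u_j|>1/2$. The matrix $A$ is diagonal, so $x'$ has at least $p/4$ negative coordinates. If the previous step was also typical, then at least $p/50$ coordinates have $A_{jj}=1$ and $x_j'\ge\beta r(x)/2$. Consequently,

$$
r(x')^2\ge\frac{pR^2}{800m}\,r(x)^2\ge e^4r(x)^2 .
$$

In every step, $r(x')\ge\|x'\|_A/R\ge\beta\|\zeta\|r(x)/R$. So $\log(r(x')/r(x))\ge-V$, where $V=\big(\log\frac R{\beta\|\zeta\|}\big)_+$. The variables $V$ of different steps are independent and identically distributed. Since $m/p\le R^2$, they satisfy $\mathbb EV^2=O(\log^2R)$.

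Consider the steps that are atypical or follow an atypical step. By the strong law for bounded martingale differences, their upper density is almost surely at most some $f=O(e^{-cp})$. The Cauchy–Schwarz inequality and the strong law for $V^2$ now give

$$
\liminf_{T\to\infty}\frac1T\log\frac{r(x^{(T)})}{r(x^{(0)})}\ge2(1-f)-\sqrt{f\,\mathbb EV^2}\ge1
$$

almost surely. The last inequality uses $p\ge C\log\log\kappa$. So the local model diverges from every nonzero point.

For the SVM itself, $H^{-1}g$ has a density whenever $g\ne0$. Thus, almost surely, no iterate equals $x^*$. Convergence would require the iterates to stay, from some time on, in a bounded neighborhood where the local model is exact. By the Markov property, this has probability zero. ∎

## References

[1] A. Alphonse, P. Dvurechensky and C. Sirotenko. Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.

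[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[3] R. Bollapragada, R. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. arXiv:1609.08502, 2016.

[4] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[5] P. Dvurechensky, C. Geiersbach, M. Hintermüller and F. Sauer. A globally convergent stochastic semismooth Newton method for strongly convex problems in Hilbert spaces. arXiv:2611.08061, 2026.

[6] M. A. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. In *NIPS*, 2015.

[7] R. M. Gower, D. Kovalev, F. Lieder and P. Richtárik. RSN: randomized subspace Newton. In *NeurIPS*, 2019.

[8] S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

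[9] S. S. Keerthi and D. DeCoste. A modified finite Newton method for fast solution of large scale linear SVMs. *Journal of Machine Learning Research*, 6, 2005.

[10] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[11] O. L. Mangasarian. A finite Newton method for classification. *Optimization Methods and Software*, 17, 2002.

[12] J. M. Martínez and L. Qi. Inexact Newton methods for solving nonsmooth equations. *Journal of Computational and Applied Mathematics*, 60, 1995.

[13] A. Milzarek, X. Xiao, S. Cen, Z. Wen and M. Ulbrich. A stochastic semismooth Newton method for nonsmooth nonconvex optimization. *SIAM Journal on Optimization*, 29, 2019.

[14] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[15] T. Pinta. A stochastic Newton-type method for non-smooth optimization. arXiv:2502.21078, 2025.

[16] M. Pilanci and M. J. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. *SIAM Journal on Optimization*, 27, 2017.

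[17] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Mathematical Programming*, 174, 2019.

[18] P. Wolfe. Convergence conditions for ascent methods. *SIAM Review*, 11, 1969.

[19] P. Wolfe. On the convergence of gradient methods under constraint. *IBM Journal of Research and Development*, 16, 1972.

[20] H. Ye, L. Luo and Z. Zhang. Revisiting sub-sampled Newton methods. arXiv:1608.02875, 2016.

[21] H. Ye, L. Luo and Z. Zhang. Approximate Newton methods. *Journal of Machine Learning Research*, 22, 2021.
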